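# Arbitrarily Degenerate Local Minimizers in Every $l_1$-Regularized Eigenspace Problem with Bounded Data and Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse PCA and compressed modes minimize $\mathrm{tr}(X^\top HX)+\Upsilon\|X\|_1$, $\Upsilon>0$, over the Stiefel manifold $\mathrm{St}(n,r)$. For $r\ge2$, the second-order condition under which the SQP-PG method of Wei and Yang converges linearly fails at every KKT point of this problem. We prove that, for many components, linear convergence itself fails on every instance with bounded data. Let $G$ be a polynomial map with rational coefficients and $G(0)=0$. There is $r_0$ such that every instance with $n\ge r\ge r_0$ and $\|H\|_2\le\Upsilon r^{1/7}$ has a local minimizer near which the objective gap is comparable to $\|G(u)\|+\|w\|$ in smooth coordinates $(u,w)$. Hence, given $\epsilon>0$ and $r$ large enough, every such instance has an open set of initial points from which ManPG, and SQP-PG with a large penalty parameter, converge no faster than $k^{-\epsilon}$. The main tool is a universality theorem for local minimizers of the $l_1$ norm on the orthogonal group.

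*Mathematics subject classification:* 90C30, 90C26, 65K05.

*Key words:* Composite optimization, Stiefel manifold, SQP method, Error bound, Universality.

## 1. Introduction

This paper is about local convergence rates for the problem

$$\min_{X\in\mathbb R^{n\times r}}\ \psi(X):=f(X)+\Upsilon\|X\|_1\quad\text{s.t.}\quad c(X):=X^\top X-I_r=0. \tag{1.1}$$

Here $\Upsilon>0$, and the $C^1$ function $f$ is *invariant*: $f(XQ)=f(X)$ for every feasible $X$ and every orthogonal $Q$. The main example is $f(X)=\mathrm{tr}(X^\top HX)$ with $H$ symmetric, which covers sparse principal component analysis (PCA) and compressed modes.

Proximal-type methods for (1.1) include ManPG of Chen *et al.* [5], the quasi-Newton method of Wang and Yang [15], and the retraction-free SQP-PG method of Wei and Yang [16]. Their global convergence is known, but the available local rates need hypotheses at the limit point. The linear rates in [15, 16] assume second-order conditions. Si *et al.* [14] obtain a quadratic rate under nondegeneracy assumptions; see also Chen and Huang [4]. Cui *et al.* [7] derive sharp growth from strict complementarity and restricted injectivity. Huang and Wei [10] show that sparse PCA has the Kurdyka–Łojasiewicz (KL) property and express the rate through the KL exponent.

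One would like to deduce such hypotheses from properties of $H$. For $\Upsilon=0$, Liu *et al.* [12] prove that the exponent is $1/2$ for every $H$. For one column, explicit exponents are studied by Chen *et al.* [6]. Drusvyatskiy *et al.* [8] show that, after almost any linear perturbation, all local minimizers of a semialgebraic problem have quadratic growth. These results suggest that an eigenvalue gap, a random model or a Schrödinger structure should give linear convergence for (1.1).

We show that no such property suffices when the data are bounded and $r$ is large. Fix a rational polynomial map $G$ with $G(0)=0$. Theorem 4.1 states that, for $n\ge r\ge r_0(G)$ and **every** $H$ with

$$\|H\|_2\le\Upsilon r^{1/7}, \tag{1.2}$$

there is a local minimizer near which the objective gap is comparable to $\|G(u)\|+\|w\|$. Any fixed bound on $\|H\|_2/\Upsilon$ implies (1.2) for large $r$. The theorem also holds for every invariant $f$ with the corresponding gradient bound. For $G(u)=u^p$, the KL exponent is at least $1-1/p$, and Theorem 4.2 turns this into arbitrarily slow polynomial convergence. The minimizers are local and $r_0$ is very large, so these results limit what a convergence theorem can assert. They do not predict the behavior of small instances.

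Since $H$ is arbitrary, nothing can be encoded in it. The degeneracy must come from the $l_1$ norm on the orthogonal group, a problem without parameters. Frerix and Bruna [9] studied that problem and left open whether it has spurious local minimizers. Theorem 3.1 shows that its local minimizers realize every $G$. This is a universality theorem in the spirit of Mnëv [13], and our use of spheres to perform arithmetic is borrowed from the theory of linkages [11].

Section 2 contains the definitions and the reduction to the orthogonal group. Section 3 proves universality on that group. Section 4 treats arbitrary data and the convergence rates, and Section 5 lists open questions.

## 2. Notions and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The feasible set of (1.1) is $\mathrm{St}(n,r)$, and $\mathrm O(r)=\mathrm{St}(r,r)$. The relation $a\asymp b$ means that $C^{-1}b\le a\le Cb$ near the point under discussion, for some $C>0$.

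**Definition 2.1.** Let $g\ge0$ be defined near a point $u^\circ$ of a manifold, with $g(u^\circ)=0$. A function $\Psi$ on a manifold has *type $g$* at $x^\circ$ if there is a local diffeomorphism $x\mapsto(u,w)$, with $w$ in a Euclidean space and $x^\circ\mapsto(u^\circ,0)$, such that

$$\Psi(x)-\Psi(x^\circ)\asymp g(u)+\|w\|.$$

If the variable $u$ is absent, we call $x^\circ$ *sharp*.

Such a point is a local minimizer. If $\Psi$ has type $g$ and $g$ has type $g'$ at $u^\circ$, then $\Psi$ has type $g'$.

A smooth map $F$ *cuts out* a submanifold $\mathcal N$ *cleanly* at $x^\circ\in\mathcal N$ if $F$ vanishes on $\mathcal N$ and $\ker DF(x^\circ)=T_{x^\circ}\mathcal N$.

**Lemma 2.1.** *Suppose $F$ cuts out $\mathcal N$ cleanly at $x^\circ$, and $g\ge0$ is Lipschitz with $g(x^\circ)=0$. Then $\|F\|+g$ has type $g|_{\mathcal N}$ at $x^\circ$.*

*Proof.* Take coordinates in which $\mathcal N=\{w=0\}$. Then $F(u,w)=(D_wF(x^\circ)+o(1))w$ with $D_wF(x^\circ)$ injective, so $\|F\|\asymp\|w\|$. Since $g(u,w)=g(u,0)+O(\|w\|)$, we have $g(u,w)+\|w\|\asymp g(u,0)+\|w\|$. □

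Let $\mathcal F(X,\Lambda)=f(X)-\langle c(X),\Lambda\rangle$. The linear rate in [16, Theorem 4.3] assumes that $\nabla^2_{XX}\mathcal F$ is positive definite on $\ker Dc(X)$. The concavity of the $l_1$ norm along plane rotations, which is also used in [9], rules this out.

**Proposition 2.1.** *Let $r\ge2$ and $f\in C^2$. At every KKT pair $(X,\Lambda)$ of (1.1), $\nabla^2_{XX}\mathcal F$ has a direction of negative curvature in $\ker Dc(X)$.*

*Proof.* We have $\nabla_X\mathcal F=-\xi$ with $\xi\in\Upsilon\partial\|X\|_1$. Let $W=e_1e_2^\top-e_2e_1^\top$. The function $\mathcal F(Xe^{tW},\Lambda)$ is constant in $t$. Differentiating twice gives

$$\langle\nabla^2_{XX}\mathcal F[XW],XW\rangle=\langle\xi,XW^2\rangle=-\Upsilon(\|Xe_1\|_1+\|Xe_2\|_1)<0.\qquad\square$$

We write $[Y;Z]$ for the matrix with $Y$ above $Z$. Let $\Delta$ consist of the last $n-r$ rows of $\nabla f([I_r;0])$.

**Lemma 2.2.** *Suppose $\|\cdot\|_1$ on $\mathrm O(r)$ has type $g$ at $Q^\circ$, and $\|\Delta Q^\circ\|_\infty<\Upsilon$. Then $\psi$ on $\mathrm{St}(n,r)$ has type $g$ at $[Q^\circ;0]$.*

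*Proof.* Nearby feasible points are parametrized by $X=[Q(I-Z^\top Z)^{1/2};Z]$ with $Q\in\mathrm O(r)$. By invariance, $f(X)=f(XQ^\top)=f([I_r;0])+\langle\Delta Q,Z\rangle+o(\|Z\|)$. Therefore

$$\psi(X)-\psi([Q^\circ;0])=\Upsilon(\|Q\|_1-\|Q^\circ\|_1)+\Upsilon\|Z\|_1+\langle\Delta Q,Z\rangle+o(\|Z\|).$$

The sum of the last three terms is $\asymp\|Z\|$. □

## 3. The $l_1$ Norm on the Orthogonal Group

We first allow weights on the columns. Heavily weighted columns at a sharp point stay fixed and confine the other columns to a subspace. We use this to produce a subspace in which a group $\mathrm O(s)$ acts at no cost, except for penalties that we choose. The weights are removed at the end.

### 3.1. Removing sharp frames

A *space* is a Euclidean space $V$ with a second norm $\varphi$. A *frame* is an orthonormal tuple $Z=(z_j)$, and $\varphi(Z):=\sum_j\varphi(z_j)$. A frame is *sharp* if it is a sharp point of $\varphi$ among frames of the same length. For positive weights $v_j$, define $\Psi_v(Q)=\sum_jv_j\varphi(q_j)$ on the orthonormal bases $Q=(q_j)$ of $V$.

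**Lemma 3.1.** *Let $Z^\circ$ be a sharp frame in $V$, and let $\Pi$ be the orthogonal projection onto $V'=(Z^\circ)^\perp$. Suppose $\Psi_v$ has type $g$ at a basis $Y^\circ$ of $V'$. Then, for all large $K$, the function $K\varphi(Z)+\Psi_v(Y)$ has type $g$ at the basis $(Z^\circ,Y^\circ)$ of $V$. If $\varphi\circ\Pi\le\varphi$, this holds for every $K>0$.*

*Proof.* Put $\delta=\|Z-Z^\circ\|$. The map $\Pi:Z^\perp\to V'$ has singular values $1-O(\delta^2)$, and its isometric polar factor $U_Z$ is smooth in $Z$. With $Y'=U_ZY$, the map $(Z,Y)\mapsto(Z,Y')$ is a local diffeomorphism. Moreover, $\|Y-\Pi Y\|=O(\delta)$ and $\|\Pi Y-Y'\|=O(\delta^2)$.

Thus $\Psi_v(Y)=\Psi_v(Y')+O(\delta)$. If $\varphi\circ\Pi\le\varphi$, then also $\Psi_v(Y)\ge\Psi_v(Y')-O(\delta^2)$. Both assertions now follow from $\varphi(Z)-\varphi(Z^\circ)\asymp\delta$. □

We say that $V$ *carries* $g$ if $\Psi_v$ has type $g$ at some basis, for some weights in $\{5^{k/2}:k=0,1,\dots\}$. We say that $V$ *reduces to* $V'$ if $V'$ is obtained, up to isometry and scaling of $\varphi$, by repeatedly passing to the orthogonal complement of a sharp frame. By Lemma 3.1, $V$ then carries everything that $V'$ carries. In such statements, "$l_1$" means $(\mathbb R^N,\|\cdot\|_1)$ for some $N$.

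Let $\Gamma$ be a graph on $\{1,\dots,N\}$, and let $\beta>0$ satisfy $\beta\deg a\le2/5$ at every vertex $a$. Define

$$\varphi_{\Gamma,\beta}(y)=\|y\|_1-\beta\sum_{ab\in\Gamma}\min\{|y_a|,|y_b|\}.$$

This is a norm, because $\min\{p,q\}=p+q-\max\{p,q\}$.

Let $z$ be a vector with signs $\varepsilon_a$. Call an edge *inner* if both ends lie in $\operatorname{supp}z$. Suppose each inner edge joins entries of equal modulus. Give its ends positive *shares* $\theta$ and $1-\theta$, and let $\theta_a$ be the total share of $a$. For $y$ near $z$,

$$\begin{aligned}\varphi_{\Gamma,\beta}(y)&=\sum_{a\in\operatorname{supp}z}(1-\beta\theta_a)\varepsilon_ay_a+E_z(y),\\ E_z(y)&\asymp\sum_{a\notin\operatorname{supp}z}|y_a|+\sum_{ab\text{ inner}}|\varepsilon_ay_a-\varepsilon_by_b|.\end{aligned}\tag{3.1}$$

To see this, apply to each inner edge the identity

$$-\min\{p,q\}=-\theta p-(1-\theta)q+\max\{\theta(p-q),(1-\theta)(q-p)\}.$$

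The other edges subtract at most $\frac25\sum_{a\notin\operatorname{supp}z}|y_a|$.

A vector is *flat* if its nonzero entries have equal modulus. A flat vector is *balanced* if the shares can be chosen with $\theta_a$ constant on its support. A *flex* of a frame $Z$ is a matrix $\dot Z$ that vanishes wherever $Z$ does and satisfies $Z^\top\dot Z+\dot Z^\top Z=0$. The frame is *rigid* if its only flex is zero. This is the restricted injectivity condition of [7].

**Lemma 3.2.** *A frame is sharp for $\varphi_{\Gamma,\beta}$ in each of the following cases:*

*(i) it is rigid, and its vectors are flat and have no inner edges;*

*(ii) its vectors are balanced, and their supports induce connected subgraphs.*

*Proof.* In both cases the linear term of (3.1) is a multiple of $\langle z,y\rangle$, which equals $1-\frac12\|y-z\|^2$ for unit vectors. The sum of the terms $E_z$ is comparable to the norm of a linear map that vanishes at the frame. This map is injective on the tangent space: in (i) by rigidity, and in (ii) because each $\dot z$ in its kernel is both parallel and orthogonal to $z$. Apply Lemma 2.1 with $\mathcal N$ a point. □

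### 3.2. Rigid frames

Denote the coordinate vectors of $\mathbb R^{12}$ by $o,o',p_i,q_i$ with $i\in\mathbb Z_5$. Put

$$\begin{aligned}a&=\textstyle\sum_ip_i,&b_i&=o+p_{i+1}-p_{i-1}+q_{i+2}-q_{i-2},\\ a'&=\textstyle\sum_iq_i,&b_i'&=o'+p_{i+2}-p_{i-2}-q_{i+1}+q_{i-1}.\end{aligned}$$

These twelve vectors are orthogonal, and any two supports meet in zero or two rows. They form a weighing matrix of weight five; see [3] for such matrices. Dividing by $\sqrt5$ gives $R\in\mathrm O(12)$.

Let $\rho_k=(a'/\sqrt5)^{\otimes k}$, and let $R_k'$ consist of the other columns of $R^{\otimes k}$. The vector $\rho_k$ has $5^k$ nonzero entries, all equal to $5^{-k/2}$.

**Lemma 3.3.** *The frames $R_k'$ and $R^{\otimes k}$ are rigid for all $k\ge1$.*

*Proof.* It suffices to treat $R'_k$, since a flex of a square frame that vanishes on all columns but one is zero.

Let $k=1$. Write each entry of a flex as $t$ times the corresponding entry of $R_1'$. If two columns meet in two rows, the sum of their values of $t$ is the same in both rows. We show that these equations make $t$ constant on each column. The unit-length equations then give $t=0$.

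By adding a constant to each column, we may assume that $t=0$ in rows $o$ and $o'$. The pairs among the $b_i$ and among the $b_i'$ show that $t$ has the following form:

- in row $p_j$, it equals $\pm x_j$ in column $b_{j\mp1}$ and $\pm x_j'$ in column $b'_{j\mp2}$;
- in row $q_j$, it equals $\pm y_j$ in column $b_{j\mp2}$ and $\pm y_j'$ in column $b'_{j\mp1}$.

The pairs $(b_i,b'_{i\pm1})$ and $(b_i,b'_{i\pm2})$ give, for both choices of sign,

$$x_j+x_j'=-(y_{j\pm3}+y'_{j\pm3}),\qquad x_j-x_j'=y_{j\pm1}-y'_{j\pm1}.$$

Hence $x,x',y,y'$ do not depend on $j$. Let $t_j$ be the value in row $p_j$ of column $a$. The pairs $(a,b_i)$ and $(a,b_i')$ give $t_{i+1}+x=t_{i-1}-x$ and $t_{i+2}+x'=t_{i-2}-x'$. Summing over $i$ yields $x=x'=0$. Thus $y=y'=0$ and $t_j$ is constant.

Next, the tensor product of rigid frames $(\alpha_i)$ and $(\omega_j)$ is rigid. Indeed, write a flex as a family of matrices $\dot Z_{ij}$ with

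$$\alpha_{i'}^\top\dot Z_{ij}\omega_{j'}+\alpha_i^\top\dot Z_{i'j'}\omega_j=0.$$

For fixed $i,i'$, the vectors $\dot Z_{ij}^\top\alpha_{i'}+\dot Z_{i'j}^\top\alpha_i$ form a flex of $(\omega_j)$, so they vanish. Then, for fixed $j$ and $l$, the vectors $\dot Z_{ij}e_l$ form a flex of $(\alpha_i)$, so they vanish too.

Finally, $R'_{k+1}$ consists of $R^{\otimes k}\otimes R_1'$ and $R_k'\otimes\rho_1$. By induction, a flex vanishes on the first group. Its other columns are orthogonal to that group, so they have the form $\dot z\otimes\rho_1$. The vectors $\dot z$ form a flex of $R'_k$ and are therefore zero. □

**Lemma 3.4.** *Let $J$ consist of one or two columns of $R$. The frame in $\mathbb R^{12}\otimes\mathbb R^{12}$ formed by*

$$x\otimes e_i\quad(x\in R\setminus J,\ 1\le i\le12),\qquad x\otimes y\quad(x\in J,\ y\in R_1')$$

*is rigid. Its orthogonal complement is $\operatorname{span}(J)\otimes\rho_1$.*

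*Proof.* The second assertion is immediate. A flex has columns $\dot x^i\otimes e_i$ and $\sum_i\dot z^i_{xy}\otimes e_i$. Here $\dot x^i$ and $\dot z^i_{xy}$ are supported in $\operatorname{supp}x$, and $\dot z^i_{xy}=0$ if $y_i=0$.

Fix $x\in J$. The vectors $(\langle\dot z^i_{xy},x\rangle)_i$, $y\in R'_1$, form a flex of $R_1'$. Hence $\dot z^i_{xy}\perp x$. For $x'\notin J$ we have

$$\langle\dot z^i_{xy},x'\rangle+y_i\langle x,\dot x'^{\,i}\rangle=0. \tag{3.2}$$

So $y_i'\dot z^i_{xy}-y_i\dot z^i_{xy'}$ lies in the span of $J\setminus\{x\}$. It is supported in $\operatorname{supp}x$, and is therefore zero. Since $R_1'$ has no zero row, $\dot z^i_{xy}=y_i\dot x^i$ for some $\dot x^i\perp x$ supported in $\operatorname{supp}x$.

If $J=\{x,x'\}$, put $t_i=\langle\dot x^i,x'\rangle+\langle x,\dot x'^{\,i}\rangle$. The equations for the pairs $x\otimes y$, $x'\otimes y'$ read $\sum_it_iy_iy_i'=0$. Thus $\operatorname{diag}(t)R_1'$ is a flex of $R'_1$, and $t=0$.

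Together with (3.2) and the equations within the first group, this shows that $(\dot x^i)_{x\in R}$ is a flex of $R$ for each $i$. Hence it vanishes. □

### 3.3. A freely rotating subspace

**Lemma 3.5.** *Let $x_1,\dots,x_N$ be a flat orthonormal basis of $\mathbb R^N$. Let $\Gamma_0$ be a graph for which $x_{d+1},\dots,x_N$ have no inner edges. Then, for some $\beta>0$, $l_1$ reduces to $\operatorname{span}(x_1,\dots,x_d)$ with the norm $\varphi_{\Gamma_0,\beta}$.*

*Proof.* We make three reductions.

(i) For $J=\{a/\sqrt5,b_0/\sqrt5\}$, the $l_1$ norm on the complement in Lemma 3.4 is

$$3|y_1|+3|y_2|+|y_1+y_2|+|y_1-y_2|=5\big(|y_1|+|y_2|-\tfrac25\min\{|y_1|,|y_2|\}\big).$$

For a singleton $J$ it is $5|y_1|$. Block diagonal unions of rigid frames are rigid. By Lemma 3.2(i), $l_1$ reduces to $\varphi_{M,2/5}$ for every graph $M$ of maximum degree at most one.

(ii) Let $\Gamma$ be any graph, with degrees at most $5^k$. Give each vertex a block of $12^k$ coordinates. For each edge of $\Gamma$, match one coordinate from $\operatorname{supp}\rho_k$ in each of its two blocks, using no coordinate twice. The copies of $R_k'$ in the blocks form a sharp frame for this matching, by Lemmas 3.2(i) and 3.3. The complement consists of the vectors $(y_a\rho_k)_a$. Its norm is $5^{k/2}\varphi_{\Gamma,\beta}(y)$ with $\beta=2\cdot5^{-k-1}$.

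(iii) Apply (ii) on $\mathbb R^N\oplus\mathbb R^N$. Let $\Gamma$ equal $\Gamma_0$ on the first copy, and join each vertex of the second copy to all other vertices. Consider the frame

$$(0,x_i)\quad(i\le d),\qquad(x_i,\pm x_i)/\sqrt2\quad(i>d).$$

All supports are connected. The vectors $(0,x_i)$ are balanced with equal shares. For $i>d$, let $\omega=|\operatorname{supp}x_i|$. Use equal shares inside the second copy. On each edge between the copies, give the share $(3\omega-1)/(4\omega)$ to the end in the first copy. Every vertex of the support then receives $(3\omega-1)/4$. By Lemma 3.2(ii) the frame is sharp, and its complement is the required space. □

The next result is the core of the construction. It uses the fact that $|b+y|+|b-y|$ is independent of $y$ when $|y|\le|b|$, but equals $2|y|$ when $b=0$.

**Proposition 3.1.** *Let $s\ge2$, and let $\mathcal P$ be a set of pairs $(\eta,\zeta)$ of vectors in $S=\{\pm1\}^s$ with $\eta\perp\zeta$. Then $l_1$ carries the function*

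$$g_{\mathcal P}(O)=\sum_{(\eta,\zeta)\in\mathcal P}|\eta^\top O\zeta|,\qquad O\in\mathrm O(s)\text{ near }I.$$

*Proof.* **Part (I): the basis.** Let $C_1$ be an orthogonal matrix, with rows and columns indexed by $S$, whose diagonal is zero and whose other entries have equal modulus. It is obtained from $C=(0)$ by the classical doubling

$$C\mapsto\begin{pmatrix}C&C+I\\C-I&-C\end{pmatrix}$$

of skew conference matrices, followed by normalization. Let $C_2$ be the orthogonal matrix whose rows are the normalized characters of the group $S$.

Let $T=\mathbb Z_2^h\times\mathbb Z_2^h$ with $h\ge2$ large. For $\nu=1,2$, let $T_\nu$ be the set of elements in which exactly $\nu$ of the two components are nonzero. Then $T_\nu+T_\nu=T$. Define an orthogonal matrix $Q^\circ$ of order $d=2^s|T|$ by

$$Q^\circ_{(i,\tau),(\zeta,t)}=|T|^{-1/2}(-1)^{\tau\cdot t}(C_\nu)_{i\zeta},\qquad\tau,t\in T,\quad\zeta\in S,$$

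where $\nu=1$ if $\tau\in T_1$ and $\nu=2$ otherwise. We call $\nu$ the *kind* of the row.

Write $Q^\circ=[B^\circ;Y^\circ]$, where $Y^\circ$ consists of the $s$ rows for which $\tau=0$ and $i$ is a coordinate function on $S$. Column $(\zeta,t)$ of $Y^\circ$ is $d^{-1/2}\zeta$. The matrix $B^\circ$ has $N=d-s$ rows. Its zeros are at the positions $((\zeta,\tau),(\zeta,t))$ with $\tau\in T_1$, and its other entries have modulus at least $d^{-1/2}$. Let $\Gamma$ join any two rows of $B^\circ$ of the same kind.

**Part (II): the norm.** Define $U\in\mathbb R^{N\times s}$ as follows. Its nonzero rows are $2^s$ copies of each vector $2^{-s}\eta^\top$, $\eta\in S$. For every $(\eta,\zeta)\in\mathcal P$, one copy of $2^{-s}\eta^\top$ is placed in a row $(\zeta,\tau)$ with $\tau\in T_1$. All remaining copies are placed in rows of the second kind. There is room for this when $h$ is large.

On the nonzero rows, the columns $U_1,\dots,U_s$ are normalized characters of $S\times S$. They therefore extend to a flat orthonormal basis $U_1,\dots,U_N$ of $\mathbb R^N$. Hence $\mathbb R^N\otimes\mathbb R^4$ has the flat orthonormal basis

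$$e_a\otimes\tfrac{(1,1,1,1)}2,\quad U_a\otimes\tfrac{(1,-1,0,0)}{\sqrt2},\quad e_a\otimes\tfrac{(1,1,-1,-1)}2,\quad e_a\otimes\tfrac{(0,0,1,-1)}{\sqrt2}.$$

Place $\Gamma$ on the fourth coordinates. No basis vector has an inner edge. Apply Lemma 3.5, keeping the first family and the first $s$ members of the second. Let $(b,y)\in\mathbb R^N\times\mathbb R^s$ be the coordinates in these vectors. After renaming $\beta/4$ as $\beta$, we find that $l_1$ reduces to $\mathbb R^d$ with the norm

$$\varphi(b,y)=2\varphi_{\Gamma,\beta}(b)+\sum_a\big(\sqrt2\,|(Uy)_a|-|b_a|\big)_+. \tag{3.3}$$

It remains to show that $\varphi(Q)$ has type $g_{\mathcal P}$ at $Q^\circ$.

**Part (III): the type.** Write $Q=[B;Y]$, and apply (3.1) with equal shares to each column of $B^\circ$. All columns have the same number of nonzero entries of each kind. So the linear terms add up to $\sum_a\lambda_a\langle B_a^\circ,B_a\rangle$ for some constants $\lambda_a$, where $B_a$ denotes a row. The rows are unit vectors, so this sum is constant up to $O(\|B-B^\circ\|^2)$.

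The remaining terms of (3.1) are comparable to the norm of a linear map of $B$. A matrix $\dot B$ in its kernel is obtained from $B^\circ$ by multiplying the entries of kind $\nu$ in column $(\zeta,t)$ by a number $x_\nu(\zeta,t)$. Suppose also that $\dot BB^{\circ\top}+B^\circ\dot B^\top=0$. The block of this equation indexed by $\tau,\tau'\in T_\nu$ gives

$$C_\nu\operatorname{diag}_\zeta\Big(\sum_t(-1)^{(\tau+\tau')\cdot t}x_\nu(\zeta,t)\Big)C_\nu^\top=0.$$

Since $T_\nu+T_\nu=T$, all Fourier coefficients of $x_\nu(\zeta,\cdot)$ vanish, and $\dot B=0$. Lemma 2.1, on the manifold of matrices with orthonormal rows, now yields

$$\varphi_{\Gamma,\beta}(B)-\varphi_{\Gamma,\beta}(B^\circ)\asymp\|B-B^\circ\|.$$

The map $Q\mapsto B-B^\circ$ cleanly cuts out $\mathcal N=\{[B^\circ;OY^\circ]:O\in\mathrm O(s)\}$. Consider the last sum of (3.3), added over all columns, on $\mathcal N$ near $O=I$. Terms with $B^\circ_{aj}\ne0$ vanish, because

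$$\sqrt2\,|(UY^\circ)_{aj}|\le\sqrt2\,s2^{-s}d^{-1/2}<d^{-1/2}.$$

By the placement of the rows of $U$, the other terms add up to $\sqrt2\,2^{-s}d^{-1/2}|T|\,g_{\mathcal P}(O)$. Another application of Lemma 2.1 completes the proof. □

### 3.4. Universality

From now on, $G$ is a polynomial map with rational coefficients and $G(0)=0$.

**Lemma 3.6.** *For suitable $s$ and $\mathcal P$, the function $g_{\mathcal P}$ has type $\|G\|$ at $I$.*

*Proof.* **Part (I).** We first find $l$ and integer vectors $a_i,b_i$ such that

$$g_1(O)=\sum_i|a_i^\top(O-I)b_i|,\qquad O\in\mathrm O(l),$$

has type $\|G\|$ at $I$. Since $4xy=(x+y)^2-(x-y)^2$, the map $G(u)$ is a rational linear function of $u$ and finitely many quantities $z_j=L_j(u,z_1,\dots,z_{j-1})^2$, where the $L_j$ are rational linear forms.

Split $\mathbb R^l$ into blocks, each with a *center*. For each $u_i$, take a block with center $(1,0)$. For each $j$, take two blocks with centers $(1,0,0)$ and $(1,-\frac12)$. Stack the centers into a vector $b$. Name the corresponding blocks of $(I-O)b$ as $(\ast,u_i)$, $(\nu_j,z_j,\lambda_j)$ and $(\nu_j',z_j')$. If $O$ is block diagonal, these blocks lie on spheres through the origin:

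$$\nu_j^2+z_j^2+\lambda_j^2=2\nu_j,\qquad\nu_j'^2+z_j'^2=2\nu_j'-z_j'. \tag{3.4}$$

Let $o_j$ be the $(3,2)$ entry of the $j$-th $3\times3$ diagonal block of $O$. Require that the off-block entries of $O$ vanish and that

$$o_j=0,\qquad\nu_j'=\nu_j,\qquad z_j'=z_j,\qquad\lambda_j=L_j(u,z_1,\dots,z_{j-1}). \tag{3.5}$$

The functions $u_i,z_j,\lambda_j,o_j,z_j'$ are local coordinates on the block diagonal subgroup. To first order, $\nu_j=0$ and $\nu_j'=z_j'/2$. So the linearization of (3.5) is a nonsingular system for the coordinates other than $u$. By the implicit function theorem, our equations cleanly cut out a manifold with coordinates $u$.

On this manifold (3.4) gives $z_j=\lambda_j^2$. Hence $G(u)$ is a rational linear function of $(I-O)b$ there. Its components, and all our equations, are expressions $a_i^\top(O-I)b_i$ with rational vectors. Clear denominators and apply Lemma 2.1.

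**Part (II).** Let $M$ be a large multiple of four, and put $s=lM$. In $\mathbb R^s=\mathbb R^l\otimes\mathbb R^M$, let $V_0=\mathbb R^l\otimes(1,\dots,1)$. Put into $\mathcal P$ all orthogonal pairs of sign vectors $(\eta,\zeta)$ with $\zeta\perp V_0$. These $\zeta$ span $V_0^\perp$, and for each of them the corresponding $\eta$ span $\zeta^\perp$. So the functions $\eta^\top O\zeta$ cleanly cut out the subgroup that fixes $V_0^\perp$ pointwise. We identify it with $\mathrm O(l)$.

For each $i$, add one more pair $(\eta,\zeta)$. In block $k$, let each sign pair $(\varepsilon,\varepsilon')$ occur $M/4+\varepsilon(a_i)_k+\varepsilon'(b_i)_k$ times. Then $\eta\perp\zeta$, and the vectors of block sums are $4a_i$ and $4b_i$. On the subgroup, $\eta^\top O\zeta$ equals $(16/M)\,a_i^\top(O-I)b_i$. By Lemma 2.1, $g_{\mathcal P}$ has type $g_1$. □

**Lemma 3.7.** *Suppose $\sum_{i,j}5^{k_i/2}v_j|Q_{ij}|$ has type $g$ at $Q^\circ\in\mathrm O(N)$, where the $k_i\ge0$ are integers. Extend $v$ by ones. Then $\sum_{i,j}v_j|Q_{ij}|$ has type $g$ at an orthogonal matrix of order $\sum_i12^{k_i}$. Each nonzero entry of this matrix is either $5^{-k_i/2}Q^\circ_{ij}$, or $\pm5^{-k_i/2}$ with $k_i\ge1$.*

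*Proof.* The block diagonal union of the frames $R'_{k_i}$ is sharp in $l_1$; for $k_i=0$ the frame is empty and $\rho_0=1$. The complement consists of the vectors $(y_i\rho_{k_i})_i$, with norm $\sum_i5^{k_i/2}|y_i|$. The orthogonal projection onto it averages over each $\operatorname{supp}\rho_{k_i}$ and deletes the other entries. So it does not increase the $l_1$ norm, and Lemma 3.1 applies with $K=1$. □

**Theorem 3.1.** *For every sufficiently large $r$, depending on $G$, the function $\|\cdot\|_1$ on $\mathrm O(r)$ has type $\|G\|$ at some $Q$ with $\|Q\|_\infty\le r^{-3/20}$.*

*Proof.* By Proposition 3.1 and Lemma 3.6, $l_1$ carries $\|G\|$. Transposition turns the column weights into row weights. Multiply them all by $5^{k/2}$ and apply Lemma 3.7. For the unweighted norm, this gives a point of type $\|G\|$ and order $N_012^k$, with $N_0$ independent of $k\ge1$.

We need two sharp blocks for padding. One is $R^{\otimes k}$, of order $12^k$. For the other, start from the $1\times1$ matrix $(1)$ with row and column weight $5^{k/2}$. Apply Lemma 3.7, transpose, and apply it again. The result is a sharp point of order $2\cdot12^k-1$. All three matrices have entries of modulus at most $5^{-k/2}$.

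Taking a direct sum with a sharp block $Q'$ preserves the type. Indeed, $[0;Q']$ is a sharp frame by Lemma 2.2 with $f=0$, and Lemma 3.1 applies with $K=1$.

Let $k$ be maximal with $3\cdot144^k\le r$. For large $r$ we have $r-N_012^k\ge2\cdot144^k$. This difference is therefore a nonnegative integer combination of the coprime numbers $12^k$ and $2\cdot12^k-1$, and we can pad to order $r$. Finally, $5^{-k/2}\le(432/r)^{\vartheta}$ with $\vartheta=\ln5/(2\ln144)>0.16$. This is at most $r^{-3/20}$ for large $r$. □

## 4. Convergence Analysis

### 4.1. Degenerate minimizers for arbitrary bounded data

**Theorem 4.1.** *Let $G$ be a polynomial map with rational coefficients and $G(0)=0$. There is $r_0$, depending only on $G$, with the following property. Let $n\ge r\ge r_0$ and $\Upsilon>0$. Let $f$ be invariant and $C^1$, with*

$$\|\nabla f(X)\|_2\le2\Upsilon r^{1/7}\quad\text{on }\mathrm{St}(n,r).$$

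*Then, for any choice of $r$ rows, (1.1) has a local minimizer supported on these rows at which $\psi$ has type $\|G\|$. In particular, this holds for $f(X)=\mathrm{tr}(X^\top HX)$ under (1.2).*

*Proof.* We may assume that the chosen rows are the first $r$. Take $Q$ from Theorem 3.1, and let $D$ be a diagonal matrix of independent uniform signs. The $l_1$ norm has type $\|G\|$ at $DQ$. By Lemma 2.2, it suffices to show that $\|\Delta DQ\|_\infty<\Upsilon$ with positive probability.

For the rows $\Delta_i$ of $\Delta$, put $s_i=\|\Delta_i\|^2/(2\Upsilon r^{1/7})^2$. Then $s_i\le1$ and $\sum_is_i\le r$. Let $t=r^{1/70}/8$, and take $r$ so large that $t\ge1$. If $s_i>0$, Hoeffding's inequality and $\|Q\|_\infty\le r^{-3/20}$ give

$$\mathbb P\big(|(\Delta DQ)_{ij}|\ge\Upsilon\big)\le2e^{-t/s_i}\le2s_ie^{-t}.$$

The sum over all $i,j$ is at most $2r^2e^{-t}$, which is less than one for large $r$. □

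**Remark 4.1.** The minimizers near this point form a copy of the germ of $\{G=0\}$ at the origin. For $G(u)=u^p$, the minimizer is strict and the growth has order exactly $p$. A KL exponent $\theta$ implies growth of order $1/(1-\theta)$ (see [1]), so $\theta\ge1-1/p$. This does not contradict [8], because linear perturbations destroy invariance, whereas perturbations of $H$ preserve it.

### 4.2. Arbitrarily slow convergence

Let $f(X)=\mathrm{tr}(X^\top HX)$. At $X_k$, SQP-PG [16] computes the solution $V_k$ and a multiplier $\Lambda_{k+1}$ of

$$\begin{aligned}M_k:=\min_V\ &f(X_k)+\langle\nabla f(X_k),V\rangle+\tfrac12\|V\|_{\mathcal B_k}^2+\Upsilon\|X_k+V\|_1\\ \text{s.t. }&c(X_k)+Dc(X_k)[V]=0,\end{aligned}\tag{4.1}$$

where $\|V\|^2_{\mathcal B_k}=\langle V,\mathcal B_k[V]\rangle$ and $0\prec\kappa_1I\preceq\mathcal B_k\preceq\kappa_2I$. The penalty parameter $\mu$ is left unchanged as long as $\mu\ge\|\Lambda_{k+1}\|_\infty+1$. For constant $\mu$, put

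$$\Phi=\psi+\mu\|c\|_1,\qquad\Phi_k=\max_{\max\{0,k-m\}\le j\le k}\Phi(X_j).$$

The next iterate is $X_{k+1}=X_k+\alpha_kV_k$, where $\alpha_k$ is the largest number in $\{1,\gamma,\gamma^2,\dots\}$ such that

$$\Phi(X_{k+1})\le\Phi_k-\tfrac\sigma2\alpha_k\|V_k\|^2_{\mathcal B_k}. \tag{4.2}$$

We allow $m\ge0$, $\gamma\in(0,1)$ and $\sigma\in(0,1]$. The *feasible variant* replaces $X_k+\alpha V_k$ by a smooth retraction of $\alpha V_k$, so $\mu$ plays no role in it. This variant includes ManPG [5].

**Theorem 4.2.** *For every $\epsilon>0$ there is $r_0$ such that every instance with $n\ge r\ge r_0$ satisfying (1.2) has a strict local minimizer $X^\star$ with the following property. Fix $\kappa_1,\kappa_2,m,\gamma,\sigma$, and use either SQP-PG with a sufficiently large initial $\mu$ or the feasible variant. There is a nonempty open subset of $\mathrm{St}(n,r)$ such that, for every $X_0$ in it and every choice of the $\mathcal B_k$,*

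$$X_k\to X^\star\qquad\text{and}\qquad\inf_{k\ge0}\,(k+1)^{\epsilon}\|X_k-X^\star\|>0.$$

*Proof.* Choose an integer $p>2$ with $2/(p-2)\le\epsilon$, and take $X^\star$ from Theorem 4.1 with $G(u)=u^p$. Below, $C$ denotes constants independent of $k$, $X_0$ and the $\mathcal B_k$.

**Part (I): one step.** For $X_k$ near $X^\star$, the operators $Dc(X_k)$ are uniformly surjective. Hence $V_k$ and $\Lambda_{k+1}$ are bounded independently of $\mu$; see [16, (3.10)–(3.11)]. Take $\mu$ so large that it is never updated there.

The polar factor of $X$ and $c(X)$ together are smooth coordinates near $X^\star$. The distance from $X$ to its polar factor is $O(\|c(X)\|)$. So, for large $\mu$, there are coordinates $(u,w)$ on a ball $\mathcal U\subset\mathbb R^{n\times r}$ about $X^\star$ in which

$$\Phi(X)-\Phi^\star\asymp|u|^p+\|w\|,\qquad\Phi^\star:=\psi(X^\star). \tag{4.3}$$

The step $V_k$ minimizes the strongly convex Lagrangian of (4.1), and $\mu\ge\|\Lambda_{k+1}\|_\infty$. Comparison with $V=0$ and with $V=Y-X_k$ gives

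$$M_k\le\Phi(X_k)-\tfrac12\|V_k\|^2_{\mathcal B_k},\qquad M_k\le\Phi(Y)+C\|Y-X_k\|^2\quad(Y\in\mathcal U). \tag{4.4}$$

Let $X(\alpha)$ be the trial point for $\alpha\in(0,1]$. In both variants, $X(\alpha)=X_k+\alpha V_k+O(\alpha^2\|V_k\|^2)$. Convexity of the $l_1$ norm and Taylor expansion of $f$ and $c$ give

$$\Phi(X(\alpha))\le(1-\alpha)\Phi(X_k)+\alpha M_k-\tfrac\alpha2\|V_k\|^2_{\mathcal B_k}+C\alpha^2\|V_k\|^2. \tag{4.5}$$

By (4.4) and (4.5), $\Phi(X(\alpha))\le\Phi(X_k)-\frac\alpha2\|V_k\|_{\mathcal B_k}^2$ for all $\alpha$ below a fixed threshold. Hence $\alpha_k\ge\underline\alpha>0$.

Put $e_k=\Phi_k-\Phi^\star$, which is nonincreasing by (4.2). Suppose $X_k$ lies in the concentric ball of half the radius. For a fixed small $\alpha$ we have $X(\alpha)\in\mathcal U$, and so $\Phi(X(\alpha))\ge\Phi^\star$. Thus $\|V_k\|^2\le Ce_k$. If $e_0$ is small, it follows that $X_{k+1}\in\mathcal U$. By (4.2) and (4.3), $X_{k+1}$ is then in the smaller ball again. So all iterates stay arbitrarily close to $X^\star$ if $X_0$ is close enough.

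Let $(u_k,w_k)$ be the coordinates of $X_k$. Taking $Y=(u_k,0)$ in (4.4) gives $M_k-\Phi^\star\le C|u_k|^p+Ce_k^2$. By (4.2), the last term of (4.5) at $\alpha=\alpha_k$ is at most $C'(\Phi_k-\Phi(X_{k+1}))$. Therefore

$$(1+C')\big(\Phi(X_{k+1})-\Phi^\star\big)\le(1+C'-\underline\alpha+Ce_k)e_k+C|u_k|^p.$$

For small $e_0$, we obtain constants $\theta\in(0,1)$ and $C_0$ such that

$$\Phi(X_{k+1})-\Phi^\star\le(1-\theta)e_k+C_0|u_k|^p,\qquad|u_{k+1}-u_k|\le C_0\sqrt{e_k}. \tag{4.6}$$

**Part (II): the lower bound.** Fix $K\ge4C_0/\theta$ larger than the upper constant in (4.3). Consider the feasible points $X_0$ close to $X^\star$ with $\psi(X_0)-\Phi^\star<K|u_0|^p$. They form an open set, which contains the nearby points with $w=0$ and $u\ne0$.

Suppose $e_k\le K|u_k|^p$ and $u_k\ne0$. By (4.6),

$$|u_j-u_k|\le C_0(m+1)\sqrt K\,|u_k|^{p/2},\qquad k\le j\le k+m+1. \tag{4.7}$$

Since $p>2$ and $u_k$ is uniformly small, $(1-\theta/2)|u_k|^p\le|u_j|^p\le2|u_k|^p$ for these $j$. Applying (4.6) at the iterations $k,\dots,k+m$ gives

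$$e_{k+m+1}\le\big((1-\theta)K+2C_0\big)|u_k|^p\le(1-\theta/2)K|u_k|^p\le K|u_{k+m+1}|^p.$$

By induction, (4.7) holds whenever $m+1$ divides $k$. With $q=p/2-1$, it implies $|u_{k+m+1}|^{-q}\le|u_k|^{-q}+C$. Hence $|u_k|\ge c_0(k+1)^{-1/q}$ for all $k$, with $c_0>0$ depending on $X_0$. Since $1/q\le\epsilon$ and $|u_k|\le C\|X_k-X^\star\|$, the lower bound follows.

**Part (III): convergence.** Let $e_k\downarrow e_\infty$, and let $j=j(k)$ attain the maximum in $\Phi_k$. Inequality (4.2) at iteration $j-1$ shows that $V_{j-1}\to0$. Passing to a subsequential limit in the optimality conditions of (4.1) gives a KKT point of (1.1) with value $\Phi^\star+e_\infty$.

A lower semicontinuous semialgebraic function has finitely many critical values [2]. So $e_\infty=0$ if $e_0$ is small enough, and (4.3) gives $X_k\to X^\star$. □

## 5. Conclusion and Future Work

For large $r$, every instance of sparse PCA or compressed modes with $\|H\|_2\le\Upsilon r^{1/7}$ has local minimizers of a prescribed polynomial type. Near suitable ones, ManPG and SQP-PG with a large penalty parameter converge at an arbitrarily slow polynomial rate. In this regime, no assumption on $H$ alone gives a linear rate from all initial points. A positive result must also restrict the limit point or the initialization, or break the rotation invariance.

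Our $r_0$ is far beyond computational range, and we report no experiments. Three questions remain open here. The first is the smallest order at which the $l_1$ norm has a degenerate local minimizer on the orthogonal group. The second is the best exponent in (1.2), which we have not optimized. The third is whether a random or spectral initial point avoids the slow basins with high probability.
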